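# Teaching Humans When To Defer via Imperfect Lessons: A Threshold at √5

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who work with an AI can be prepared through lessons, each consisting of an example and a surrounding region in which to rely, or not rely, on the AI. The known guarantee for this approach needs every lesson to be right throughout its region. We determine what happens when lessons are right only on a fraction $\alpha<1$. However close $\alpha$ is to one, such lessons can mislead the human on almost every case, and finding helpful ones is NP-hard. Both problems disappear if the exceptions to a lesson are counted out to $\rho$ times its radius, and in unrestricted dimension this works exactly when $\rho>\sqrt5$. Above this threshold, any number of lessons causes harm $O(1-\alpha)$, and a greedy teacher obtains a $1-1/e$ fraction of the best improvement, up to the same additive term. The main tool is a covering theorem that determines, within a factor of two, the optimal overlap in the fractional Vitali lemma for every dimension and every dilation. That overlap is the size of a spherical code.

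## 1 Introduction

A decision maker who is assisted by an AI has to judge, case by case, whether to accept its answer. Mozannar, Satyanarayan and Sontag [MSS22] proposed to train this judgment before deployment. The human sees selected examples, learns the right action in a ball around each one, and later lets the balls that contain a new case vote. When every ball is perfectly consistent, greedy selection attains a $1-1/e$ fraction of the best possible improvement.

Perfect consistency is a severe demand, since one exception disqualifies a region. The algorithms of [MSS22] and its successor [MLW+23] therefore accept a region when a fraction $\alpha$ of its cases agree with the lesson. The analysis in [MSS22] leaves $\alpha<1$ open. Its discussion also raises a second concern, namely whether onboarding can misrepresent the AI. Both questions depend on whether many lessons that are each nearly right add up to a mental model that is nearly right.

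We show that they need not, and we find how much more must be checked. The difficulty is that lessons can share the cases that support them while having different exceptions. In Section 4 we introduce an *audit* that counts a lesson's support inside its ball and its exceptions inside the ball enlarged by a factor $\rho$. We also let the human apply each lesson out to $s$ times its displayed radius. The setting of [MSS22] is $s=\rho=1$.

In Section 5 we determine the worst-case harm of audited teaching, within a factor of three, for all $\alpha$, $s$, $\rho$ and all dimensions. Its behavior changes at

$$\rho_s=\sqrt{1+(1+s)^2},$$

which is $\sqrt5$ for a human who learns the displayed radius. For $\rho>\rho_s$, teaching is safe and can be approximately optimized, with bounds that do not depend on the dimension, the distribution, the prior, the voting rule or the number of lessons. For $\rho\le\rho_s$, both properties fail.

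## 2 Related Work

Learning to defer trains a machine to route cases between a model and an expert [MS20]. In onboarding [MSS22, MLW+23] the human does the routing, so the rule must be taught. This is a form of machine teaching, a field in which imperfect knowledge on the part of the teacher has also been studied [DMH+20]. Our greedy analysis follows the coverage argument of [MSS22]. The new ingredient is control over the accumulated exceptions.

That control is a covering problem. Vitali's lemma handles $s=1$ and $\rho\ge3$ in any metric space. In Euclidean space, bounds that depend on the dimension $d$ hold for every $\rho>1$ [Saw05]. The strongest result we know is due to Mukherjee [Muk26], who found the optimal growth rate $(\rho-1)^{-(d-1)/2}$ as $\rho\downarrow1$ in fixed dimension, and settled a conjecture of Hagelstein and Parissis [HP14]. We determine the constant itself within a factor of two, for all $\rho$ and $d$ at once. This uniformity reveals the threshold.

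Aldaz [Ald18] showed that kissing numbers govern the centered version of the problem, which corresponds to $s\to0$ and $\rho=1$. His result is the model for ours. Spherical codes also arise in choosing disjoint balls of large total volume [RK26]. Appendix A states our results in the language of this literature.

## 3 Problem Setup

A *case* is a tuple $(z,r,w,g_0)$ drawn from a distribution $\mathbb P$, which may be the uniform distribution on a dataset. The point $z\in\mathbb R^d$ is the human's representation of the case. The *optimal action* $r$ is $1$ if the human should defer to the AI and $0$ otherwise. The *stake* $w\in[0,1]$ is the extra loss from taking the other action. Finally, $g_0\in\{0,1\}$ is the action the human takes without teaching.

A *lesson* $\ell=(B_\ell,r_\ell)$ is an open Euclidean ball centered at a genuine example, together with that example's optimal action. Such balls are the regions produced by the RBF similarity in [MSS22]. We write $tB$ for the ball with the same center as $B$ and $t$ times its radius. A *teaching set* $D$ is a finite set of lessons.

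**System objective.** Let $a_D$ be the human's action after being taught $D$. The loss in excess of optimal deferral is

$$L(D)=\mathbb E\big[w\,\mathbb I\{a_D\ne r\}\big].$$

We call $L(\emptyset)-L(D)$ the *gain* of $D$, and its negative the *harm*.

## 4 Human Mental Model

**Assumption 1 (Learner with reach $s>0$).** A lesson $\ell$ is *active* at $z$ if $z\in sB_\ell$. When no lesson is active, the human takes action $g_0$. Otherwise the human takes an action recommended by an active lesson.

**Discussion on the assumption.** The similarity-weighted vote of [MSS22] satisfies the assumption with $s=1$, as does any other way of choosing among active lessons. A reach $s>1$ describes a human who overgeneralizes, and $s<1$ describes a cautious one.

**Auditing a lesson.** Fix $\alpha\in(0,1)$ and $\rho\ge\max\{1,s\}$, and put $\delta=(1-\alpha)/\alpha$. A lesson *passes the audit* if

$$\mathbb P(z\in\rho B_\ell,\ r\ne r_\ell)\ \le\ \delta\,\mathbb P(z\in B_\ell,\ r=r_\ell).\tag{1}$$

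A teaching set is *audited* if all its lessons pass. For $\rho=1$, condition (1) says that at least a fraction $\alpha$ of the ball agrees with the lesson, which is the constraint in [MSS22]. The audit looks at one lesson at a time and does not use the prior.

The probability of meeting a misleading lesson is

$$H(D)=\mathbb P\big(z\in sB_\ell\text{ and }r\ne r_\ell\text{ for some }\ell\in D\big).$$

The harm is at most $H(D)$. This stays true if the human applies each lesson on an unknown subset of $sB_\ell$. Bounds on $H$ therefore also cover noisy radii and a misspecified similarity measure.

## 5 Teaching with Imperfect Lessons

**Formulation.** Let $N=N_d(s,\rho)$ be the largest number of unit vectors $\omega_i\in\mathbb R^d$ with

$$|\omega_i-\omega_j|^2>\kappa:=\frac{\rho^2-s^2}{1+s}\qquad(i\ne j).\tag{2}$$

Such a collection is a *spherical code*. Orthogonal vectors have squared distance $2$, and $\kappa=2$ exactly when $\rho=\rho_s$. Classical estimates, recalled in Appendix B.1, give four regimes.

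| Audit factor | Code size |
|---|---|
| $\rho>\rho_s$ | $N\le(\rho^2-s^2)/(\rho^2-\rho_s^2)$ in every dimension |
| $\rho=\rho_s$ | $N=d+1$ |
| $s<\rho<\rho_s$ | $N\ge\exp\big(d(2-\kappa)^2/8\big)$ |
| $\rho=s$ | $N=\infty$ for $d\ge2$ |

**The covering theorem.** Our main geometric result limits how often the same evidence can be reused. The balls may have arbitrary radii.

**Theorem 1.** *Let $d\ge1$, $s>0$ and $\rho\ge\max\{1,s\}$.*

*(a) Consider families of open balls $B_i\subset\mathbb R^d$ with a common point, in which each $sB_i$ contains a point outside $\rho B_j$ for all $j\ne i$. The supremum of their sizes is exactly $N$.*

*(b) Every finite family $\mathcal B$ of open balls has weights $y_B\ge0$ such that*

$$\sum_{B}y_B\,\mathbb I_{\rho B}\ge1\ \text{ on }\bigcup_{B}sB,\qquad \sum_B y_B\,\mathbb I_B\le2N\ \text{ everywhere}.$$

*The statement is false if $2N$ is replaced by any number smaller than $N$.*

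The codeword assigned to a ball in (a) bisects two directions seen from the common point: toward the ball's center, and toward its private point. The weights in (b) come from an equilibrium of a two-player game. Proofs are given in Appendix B.

**Worst-case harm.** The covering theorem controls every audited teaching set, including one chosen by an adversary.

**Theorem 2.** *For every distribution and every audited teaching set $D$ of any size,*

$$L(D)-L(\emptyset)\le H(D)\le2\delta N.$$

*Conversely, there are finitely supported distributions and audited sets with $L(\emptyset)=0$ and $L(D)$ arbitrarily close to $\delta N/(1+\delta N)$, which is read as $1$ when $N=\infty$.*

Since harm is at most one, the two bounds agree within a factor of three. For example, if $s=1$ and $\rho=2.5$, then $N\le4$ and the harm is at most $8\delta$ in every dimension. If $s=\rho=1$, then already in the plane a perfect decision maker can be taught to be almost always wrong. This uses only genuine examples and regions that are 99.9% consistent.

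**Greedy selection.** Define the stake of the prior mistakes that a correct lesson reaches:

$$G(D)=\mathbb E\big[w\,\mathbb I\{g_0\ne r\}\,\mathbb I\{z\in sB_\ell\text{ and }r=r_\ell\text{ for some }\ell\in D\}\big].$$

Given a dataset, the algorithm `COVER-SELECT` lists the lessons that pass the audit. For $m$ rounds it then adds the one that increases $G$ the most. For computational statements, $\alpha$, $s$ and $\rho^2$ are fixed rationals, and the geometry is specified by rational squared distances.

**Theorem 3.** *`COVER-SELECT` runs in polynomial time. For every audited $D^*$ with at most $m$ lessons, its output $D_m$ satisfies*

$$L(D_m)\le\Big(1-\frac1e\Big)L(D^*)+\frac1e\,L(\emptyset)+2\delta N.$$

*For $s=1$ and $\rho>\sqrt5$, the last term is at most $2\,\dfrac{1-\alpha}{\alpha}\cdot\dfrac{\rho^2-1}{\rho^2-5}$.*

**Hardness.** A well-meaning teacher might hope to avoid the harmful sets of Theorem 2 by optimizing carefully. At or below the threshold, no efficient algorithm can reliably find a helpful set unless P = NP.

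**Theorem 4.** *Fix $\alpha\in(1/2,1)$, $\rho\le\rho_s$ and $\varepsilon>0$. Suppose we are given a dataset in unrestricted dimension and a budget $m$, and that some audited set of at most $m$ lessons has gain at least $1/5$. It is NP-hard to find an audited set, of any size, with gain at least $\varepsilon$.*

In particular, under the original constraint $\rho=1$, the guarantee of [MSS22] does not extend to any $\alpha\in(1/2,1)$ for any efficient algorithm, unless P = NP. Theorems 2–4 and the table give the following dichotomy.

**Corollary 1.** *Conditions (i) and (ii) are equivalent. If $\mathrm P\ne\mathrm{NP}$, they are also equivalent to (iii).*

*(i) $\rho>\sqrt{1+(1+s)^2}$.*

*(ii) The worst-case harm of audited teaching, over all dimensions and distributions, tends to $0$ as $\alpha\to1$.*

*(iii) For some constant $c>0$ and some function $\varepsilon(\alpha)$ that tends to $0$ as $\alpha\to1$, a polynomial-time teacher always finds an audited set with gain at least $c\cdot\mathrm{OPT}-\varepsilon(\alpha)$. Here $\mathrm{OPT}$ is the best gain of at most $m$ audited lessons.*

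**Data with a bounded density.** The lower bounds above use point masses. The next result shows how much protection the original constraint gives when the data are spread out.

**Proposition 1.** *Let $s=\rho=1$ and $d\ge2$. If $z$ is supported on a convex body $\Omega$ and has density at most $\sigma/|\Omega|$, then every audited set satisfies*

$$H(D)\le22\,\sigma d\,\delta^{2/(d+1)}.$$

*This quantity may replace $2\delta N$ in the bound of Theorem 3, when the selection and $D^*$ use a common finite pool of audited lessons. Conversely, for $z$ uniform on a ball, the harm can be arbitrarily close to $1-(1+\xi)^{-d}$, where $\xi=(1-\alpha)^{2/(d+1)}/16$.*

For uniform data and $\alpha\ge1/2$, the worst-case harm therefore has order $\min\{1,\ d(1-\alpha)^{2/(d+1)}\}$, with absolute constants. The exponent is the one found in [Muk26], and Theorem 1 supplies the dependence on $d$. For fixed $\alpha$, the worst-case harm tends to one as the dimension grows.

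## 6 Discussion

High accuracy of each lesson does not make a curriculum trustworthy. It does once exceptions are counted beyond $\sqrt5$ times the radius, and no smaller factor works in all dimensions. The same factor separates tractable from intractable teaching. Because the audit treats lessons separately, a third party can apply it without knowing how they were chosen or what the human believed beforehand.

Our results are worst-case statements about a model, and we have not tested the audit with users. In embeddings without well-separated clusters, few large regions may pass it. The benchmark in Theorem 3 is the best audited set, which may then be weak. We also do not know whether the factor of two in Theorem 1(b) can be removed.

## A Extended Related Work

**Relation to maximal operators.** For a Radon measure $\mu$ on $\mathbb R^d$, the modified uncentered maximal operator is

$$M_\rho f(x)=\sup_{B\ni x,\ \mu(\rho B)>0}\ \frac1{\mu(\rho B)}\int_B|f|\,d\mu .$$

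Let $W_d(\rho)$ be the least constant such that $t\,\mu\{M_\rho f>t\}\le W_d(\rho)\|f\|_{L^1(\mu)}$ for all $\mu$, $f$ and $t>0$.

The Tauberian constant $C_d(\alpha)$ is the supremum of $|U|/|E|$ over sets $E$ of finite positive volume, where $U$ is the union of all balls $B$ with $|B\cap E|>\alpha|B|$.

For fixed $d$, [Muk26] gives the order of $W_d(\rho)$ as $\rho\downarrow1$ and of $C_d(\alpha)-1$ as $\alpha\uparrow1$. We obtain versions that are uniform in all parameters.

**Corollary 2.** *For all $d\ge1$ and $\rho>1$,*

$$N_d(1,\rho)\le W_d(\rho)\le2N_d(1,\rho).$$

*Thus $W_d(\rho)$ is bounded in $d$ for $\rho>\sqrt5$, linear in $d$ for $\rho=\sqrt5$, and exponential in $d$ for $\rho<\sqrt5$. Moreover, for $d\ge2$ and $\alpha\in[1/2,1)$, the quantity $\log C_d(\alpha)$ lies between two absolute positive multiples of $d(1-\alpha)^{2/(d+1)}$.*

## B Theoretical Results and Proofs

### B.1 Further Derivations

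**Sizes of codes.** Condition (2) says that all pairwise inner products are less than $1-\kappa/2$. If $\kappa>2$, a code of size $n\ge2$ satisfies

$$0\le\Big|\sum_i\omega_i\Big|^2<n+n(n-1)(1-\kappa/2).$$

Hence $n<\kappa/(\kappa-2)=(\rho^2-s^2)/(\rho^2-\rho_s^2)$.

If $\kappa=2$, the vectors are pairwise obtuse, and the maximum $d+1$ is attained by a regular simplex [Ran55].

If $0<\kappa<2$, the caps $\{u:\langle u,\omega_i\rangle\ge1-\kappa/2\}$ around a maximal code cover the sphere. Each has normalized area at most $\exp(-d(1-\kappa/2)^2/2)$ [Bal97], which gives the third row of the table. If $\kappa=0$, any distinct unit vectors form a code.

We also need an upper bound for $0<\kappa\le1$. The balls of radius $a=\sqrt\kappa/2$ around the codewords are disjoint and lie between the spheres of radii $1\pm a$. Therefore

$$N\le\frac{(1+a)^d-(1-a)^d}{a^d}\le2d\,(9/\kappa)^{(d-1)/2}.\tag{3}$$

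**Decomposing the gain.** Every teaching set satisfies

$$G(D)-H(D)\le L(\emptyset)-L(D)\le G(D).\tag{4}$$

We check this one case at a time. The gain on a case is $w(\mathbb I\{g_0\ne r\}-\mathbb I\{a_D\ne r\})$. It is positive only if the prior is wrong and a correct lesson is active, which gives the upper bound. If no incorrect lesson is active, the gain equals the integrand of $G$. Otherwise it is at least $w\,\mathbb I\{g_0\ne r\}-1$, which gives the lower bound.

### B.2 Proof of the Covering Theorem

**Lower bounds.** Take a code $\omega_1,\dots,\omega_n$ satisfying (2), and set $x_i=(1+s)\omega_i$. Then $|x_i-\omega_i|=s$, while for $j\ne i$,

$$|x_j-\omega_i|^2=s^2+(1+s)|\omega_i-\omega_j|^2>\rho^2.$$

Let $B_i$ be centered at $\omega_i$ with radius slightly larger than one. Then

$$0\in B_i,\qquad x_i\in sB_i,\qquad x_j\notin\rho B_i\quad(j\ne i).\tag{5}$$

This proves the lower bound in (a). In (b), covering $x_i$ forces $y_{B_i}\ge1$, so the total weight at the origin is at least $n$.

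**Upper bound in (a).** Suppose that $n\ge2$ balls and points satisfy (5). We construct a code of size $n$ in four steps.

*Step 1: normalization and codewords.* Each $x_i$ is nonzero, since the origin lies in every $\rho B_j$. Fix one ball, with center $c$, radius $R$ and point $x$. Shrink it about $x$ by a factor $t\in(0,1]$, so that its center is $c(t)=x+t(c-x)$ and its radius is $tR$. The new $s$-dilate still contains $x$. The new $\rho$-dilate lies inside the old one, because the old one is convex and contains $x$.

The polynomial $\phi(t)=|c(t)|^2-t^2R^2$ has degree at most two, and $\phi(0)>0>\phi(1)$. It therefore has a root $t_0\in(0,1)$ with $\phi'(t_0)<0$. At this root,

$$t_0\phi'(t_0)=2\langle c(t_0),c(t_0)-x\rangle-2t_0^2R^2=-2\langle c(t_0),x\rangle .$$

After shrinking every ball in this way, we have

$$|c_i|=R_i,\qquad\langle c_i,x_i\rangle>0,\qquad|x_i-c_i|<sR_i,\qquad|x_j-c_i|\ge\rho R_i\quad(j\ne i).$$

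Let $2\psi_i\in[0,\pi/2)$ be the angle between $c_i$ and $x_i$, and let $\omega_i$ be their unit bisector. With $C_i=\cos\psi_i$ and $S_i=\sin\psi_i$, write

$$\frac{c_i}{|c_i|}=C_i\omega_i+S_iv_i,\qquad\frac{x_i}{|x_i|}=C_i\omega_i-S_iv_i,$$

where $v_i\perp\omega_i$ is a unit vector. If $\psi_i=0$, choose $v_i$ arbitrarily, using an extra dimension when $d=1$. We verify (2) for an arbitrary pair of indices, which we call $1$ and $2$.

*Step 2: each point is near its own center.* Put

$$\lambda_i=\frac{|x_i|}{2R_i},\qquad\lambda=\sqrt{\lambda_1\lambda_2},\qquad k=\cos(\psi_1+\psi_2)\in(0,1],\qquad h=k-\lambda .$$

We claim that

$$\lambda<\frac{1+s}2,\qquad4\lambda h>1-s^2,\qquad1-kh<\frac{1+s}2.\tag{6}$$

The first inequality follows from $|x_i|<(1+s)R_i$.

For the second, expanding $|x_i-c_i|^2<s^2R_i^2$ gives $\cos2\psi_i>\lambda_i+(1-s^2)/(4\lambda_i)$. Hence

$$k\ge k\cos(\psi_1-\psi_2)=\frac{\cos2\psi_1+\cos2\psi_2}2>\frac{\lambda_1+\lambda_2}2\Big(1+\frac{1-s^2}{4\lambda^2}\Big).$$

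If the last parenthesis is nonnegative, use $(\lambda_1+\lambda_2)/2\ge\lambda$. If it is negative, use $k>0$. In both cases $k>\lambda+(1-s^2)/(4\lambda)$, as required.

For the third, suppose first that $|h|\ge|1-s|/2$. Then

$$kh=\lambda h+h^2>\frac{1-s^2}4+\frac{(1-s)^2}4=\frac{1-s}2.$$

When $s\le1$ this case always applies, because the first two inequalities give $h>(1-s)/2$. In the remaining case $s>1$ and $|h|<(s-1)/2$, so $kh\ge-|h|>(1-s)/2$. This proves (6).

*Step 3: each point is far from the other center.* Define

$$A=C_1C_2\langle\omega_1,\omega_2\rangle-S_1S_2\langle v_1,v_2\rangle,\qquad Q=S_1C_2\langle v_1,\omega_2\rangle-C_1S_2\langle\omega_1,v_2\rangle .$$

The cosine of the angle between $c_1$ and $x_2$ is $A+Q$. For $c_2$ and $x_1$ it is $A-Q$.

Choose $u\in\mathbb R$ with $|x_2|/(2R_1)=\lambda e^u$, so that $|x_1|/(2R_2)=\lambda e^{-u}$. Let $b=(\rho^2-1)/(4\lambda)\ge0$. The conditions $|x_2-c_1|\ge\rho R_1$ and $|x_1-c_2|\ge\rho R_2$ become

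$$A+Q\le\lambda e^u-be^{-u},\qquad A-Q\le\lambda e^{-u}-be^u.$$

Multiply the first by $e^{-u}$ and the second by $e^u$, and average:

$$A\cosh u-Q\sinh u\le\lambda-b\cosh2u\le\lambda-b\cosh u.$$

By Cauchy–Schwarz, $\lambda+Q\sinh u\le\sqrt{\lambda^2+Q^2}\,\cosh u$. The parameter $u$, which records the relative size of the two balls, now cancels:

$$A+b\le\sqrt{\lambda^2+Q^2}\le\lambda+\frac{Q^2}{2\lambda}.$$

Combining this with the second inequality of (6) gives

$$\frac{\rho^2-s^2}2<2\lambda(b+h)\le2\lambda(k-A)+Q^2.\tag{7}$$

*Step 4: the codewords are separated.* Let $\Delta=|\omega_1-\omega_2|$ and $\eta=\min\{\Delta,|v_1-v_2|\}$. By orthogonality,

$$\langle v_1,\omega_2\rangle=\langle v_1,\omega_2-\omega_1\rangle=\langle v_1-v_2,\omega_2\rangle.$$

So $|\langle v_1,\omega_2\rangle|\le\eta$, and likewise $|\langle\omega_1,v_2\rangle|\le\eta$. It follows that

$$Q^2\le(S_1C_2+C_1S_2)^2\eta^2=(1-k^2)\eta^2.$$

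Since $k=C_1C_2-S_1S_2$, we also have

$$2(k-A)=C_1C_2\Delta^2-S_1S_2|v_1-v_2|^2\le C_1C_2(\Delta^2-\eta^2)+k\eta^2\le(\Delta^2-\eta^2)+k\eta^2.$$

Substitute both bounds into (7), note that $\lambda k+1-k^2=1-kh$, and apply (6):

$$\frac{\rho^2-s^2}2<\lambda(\Delta^2-\eta^2)+(1-kh)\eta^2\le\frac{1+s}2\,\Delta^2.$$

Thus $\Delta^2>\kappa$. The vectors $\omega_i$ form a code, and $n\le N$.

**Upper bound in (b).** We may assume that $\mathcal B$ is nonempty and $N<\infty$. The argument is a localized form of the fact that the fractional domination number of a digraph is at most twice its independence number [HLNT18].

Classify the points of $\bigcup sB$ by the set of dilates $\rho B$ that contain them. Choose a representative $x_j$ of each of the finitely many classes, and a ball $B_j\in\mathcal B$ with $x_j\in sB_j$. A ball may be chosen more than once. Let $M_{ji}=\mathbb I\{x_j\in\rho B_i\}$, so that $M_{jj}=1$.

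Consider the symmetric game in which a player who chooses $j$ against $i$ pays $M_{ji}$. Every finite symmetric game has a symmetric mixed equilibrium [Nas51]. So there is a probability vector $p$ with $(Mp)_j\ge p^\top Mp$ for all $j$, with equality whenever $p_j>0$. Since $p^\top Mp\ge\sum_j p_j^2>0$, we can set $y=p/(p^\top Mp)$. Then

$$(My)_j\ge1\ \text{ for all }j,\qquad(My)_j=1\ \text{ whenever }y_j>0.$$

Give each ball the total weight of its indices. The first property is the required covering.

To bound the overlap, fix a point $o$. Let $I=\{i:o\in B_i\}$ and $Y=\sum_{i\in I}y_i$. Join distinct $i,j\in I$ by an edge when $M_{ij}+M_{ji}\ge1$. By part (a), independent sets of this graph have size at most $N$. For such a graph, the Motzkin–Straus inequality [MS65] states that

$$\sum_{i\in I}y_i^2+2\sum_{\text{edges }\{i,j\}}y_iy_j\ge\frac{Y^2}N.$$

Consequently

$$Y=\sum_{j\in I}y_j(My)_j\ge\sum_{i,j\in I}M_{ji}y_iy_j\ge\sum_{i\in I}y_i^2+\sum_{\text{edges }\{i,j\}}y_iy_j\ge\frac{Y^2}{2N}.$$

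Hence $Y\le2N$. ∎

### B.3 Proofs of the Teaching Guarantees

**Proof of Theorem 2.** Fix an action $a$, and apply Theorem 1(b) to the balls of the lessons that recommend $a$. Using the covering property, then the audit, then the overlap bound,

$$\begin{aligned}\mathbb P\Big(z\in\bigcup sB,\ r\ne a\Big)&\le\sum_By_B\,\mathbb P(z\in\rho B,\ r\ne a)\\&\le\delta\sum_By_B\,\mathbb P(z\in B,\ r=a)\ \le\ 2\delta N\,\mathbb P(r=a).\end{aligned}$$

Summing over $a$ gives $H(D)\le2\delta N$. The bound on the harm follows from (4).

For the converse, take the configuration constructed for (5), with any finite $n\le N$. Put mass $1/(1+n\delta)$ at the origin with $r=1$, and mass $\delta/(1+n\delta)$ at each $x_i$ with $r=0$. Add an example of arbitrarily small mass with $r=1$ at each center, and renormalize. Let $w=1$ and $g_0=r$ throughout.

Each lesson $(B_i,1)$ passes the audit, because its only exception is $x_i$ and its ball contains the origin. After these lessons the human defers at every $x_i$. The loss rises from zero to a value arbitrarily close to $n\delta/(1+n\delta)$. ∎

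**Proof of Theorem 3.** Suppose the dataset has $n$ cases. For a fixed center, the sets of cases in $B$, $sB$ and $\rho B$ change at no more than $3n$ radii. So there are $O(n^2)$ distinct lessons to audit. Keeping only the widest passing lesson for each example loses nothing in $G$, and ensures that no example is used twice.

The function $G$ is a weighted coverage function. Greedy selection therefore gives $G(D_m)\ge(1-1/e)G(D^*)$ [NWF78]. By (4),

$$L(\emptyset)-L(D_m)\ge(1-1/e)\big(L(\emptyset)-L(D^*)\big)-H(D_m).\tag{8}$$

Theorem 2 bounds the last term. ∎

### B.4 Hardness Result

We use the following theorem [FGRW12]. Fix $\varepsilon>0$. Given labeled examples in $\{0,1\}^p$ such that some conjunction of literals agrees with a fraction $1-\varepsilon$ of them, it is NP-hard to find a halfspace that agrees with a fraction $1/2+\varepsilon$. Negating the labels lets us replace "conjunction" by "disjunction". Disjunctions and constant functions are halfspaces.

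**Proof of Theorem 4.** We may take $\varepsilon\le1/100$ and rational. Note that $\delta<1$. Consider an instance with $q$ examples and labels $y_e\in\{0,1\}$. Add dummy variables if needed so that $p+1>s^2$.

Let $a_0$ be the fraction of labels equal to $0$. We may assume $|a_0-1/2|<\varepsilon$, since otherwise a constant function solves the instance. Let $\chi_e\in\{0,1\}^{2p}$ indicate the literals satisfied by example $e$. It has exactly $p$ ones.

*Geometry.* We make $J=\lceil1/(\delta\varepsilon)\rceil$ copies of the instance. Let $\omega_1,\dots,\omega_J$ be unit vectors with pairwise inner products $-1/(J-1)$. Give each copy $i$ its own orthogonal block of $2p$ further coordinates, with basis $\mathbf e_{i,k}$. For each literal $k$ and example $e$, define an *anchor* and a *site* by

$$c_{i,k}=\omega_i+\eta\,\mathbf e_{i,k},\qquad x_{i,e}=(1+s)\omega_i+\eta\sum_k\chi_{e,k}\,\mathbf e_{i,k}.$$

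Choose a rational $\eta>0$ with $2p\eta^2\le s^2$ and $\rho^2\eta^2(p+1)/s^2\le2/(J-1)$. The squared distances from anchors to sites are

$$\begin{aligned}|x_{i,e}-c_{i,k}|^2&=s^2+\eta^2(p+1-2\chi_{e,k}),\\|x_{j,e}-c_{i,k}|^2&=\rho_s^2+\frac{2(1+s)}{J-1}+\eta^2(p+1)\qquad(j\ne i).\end{aligned}\tag{9}$$

*Cases.* Each site carries two cases of mass $\mu$, both with prior $g_0=0$. One has optimal action $y_e$ and stake $1$. The other has optimal action $1-y_e$ and stake $\varepsilon$. Coinciding sites are counted with multiplicity.

The origin has mass $\varepsilon$, and the anchors share a total mass of $(1-\delta)\mu$ equally. These cases have $r=g_0=1$. Choose $\mu$ so that the total mass is one, which gives $1-2\varepsilon\le2Jq\mu\le1$. The masses have a common denominator of polynomial magnitude, so they describe a dataset of polynomial size.

*What audited lessons can do.* A lesson recommending $0$ is centered at a site. Its support is positive, and its exceptions weigh at least as much. It fails the audit because $\delta<1$. Hence all audited lessons recommend $1$, and the human defers at a site exactly when a lesson is active there.

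We claim that within each copy, an audited lesson is active on no site, on all sites, or on the sites satisfying one literal. For a lesson centered at an anchor, this follows from (9). A lesson centered at the origin is equally far from all sites.

Now consider a lesson centered at a site, and let $t\ge1$ be the number of sites in $\rho B$. If $B$ misses the origin, its support is at most $t\mu+(1-\delta)\mu$ and its exceptions weigh $t\mu$. It then fails the audit, since $\delta(t+1-\delta)<t$. So $B$ contains the origin and has radius greater than $1+s$. The sites of its own copy have diameter at most $\eta\sqrt{2p}\le s$, so $sB$ contains them all. The sites of other copies are equally far from its center. This proves the claim.

An audited set $D$ therefore induces a disjunction or a constant function $f_i$ on each copy, and we can read it off in polynomial time. Deferring at a site gains $(1-\varepsilon)\mu$ if $y_e=1$ and loses the same amount otherwise. Writing $\mathrm{agr}(f)$ for the fraction of examples on which $f$ is correct,

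$$L(\emptyset)-L(D)=\theta\cdot\frac1J\sum_{i=1}^J\big(\mathrm{agr}(f_i)-a_0\big),\qquad\theta=(1-\varepsilon)Jq\mu\in[0.48,\,0.5].\tag{10}$$

*Completeness.* Around the anchor $c_{i,k}$ take the radius $R$ given by $s^2R^2=s^2+\eta^2(p+1)$. Then $R^2>1+\eta^2$, so the ball contains the origin. By (9), within copy $i$ the lesson is active exactly on the sites satisfying literal $k$.

Because $\rho\le\rho_s$, we have $\rho^2R^2\le\rho_s^2+2/(J-1)$. So the $\rho$-dilate contains no site of another copy. The exceptions weigh at most $q\mu\le1/(2J)\le\delta\varepsilon$, and the lesson passes.

Use these lessons to teach the promised disjunction in every copy. This takes at most $m=2pJ$ lessons. By (10), the gain is at least $0.48(1/2-2\varepsilon)>1/5$.

*Soundness.* If an audited set has gain at least $\varepsilon$, then (10) gives a copy with $\mathrm{agr}(f_i)\ge a_0+2\varepsilon>1/2+\varepsilon$. This solves the original instance. ∎

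### B.5 Bounded Densities and Maximal Operators

We first recall a standard dilation inequality, a version of which is used in [HP14]. If finitely many balls have centers in a convex set $\Omega$ and $0<\tau<1$, then

$$\Big|\Omega\cap\bigcup(1-\tau)B_i\Big|\ge(1-\tau)^d\,\Big|\Omega\cap\bigcup B_i\Big|.\tag{11}$$

To prove it, assign each $x\in\Omega\cap\bigcup B_i$ to the first index that minimizes $|x-c_i|-R_i$. The resulting cell $V_i$ lies in $B_i$. Moving $x$ toward $c_i$ lowers the $i$th value at least as fast as any other, so $V_i$ is star-shaped about $c_i$. Shrinking each $V_i$ about $c_i$ by the factor $1-\tau$ gives disjoint subsets of $\Omega\cap\bigcup(1-\tau)B_i$, which proves (11).

**Proof of Proposition 1.** Note that $\sigma\ge1$, and set $\tau=9\delta^{2/(d+1)}$. The upper bound is trivial if $\tau\ge1$, so assume $\tau<1$.

By (11), shrinking the lessons for one action by the factor $1-\tau$ removes probability at most $\sigma d\tau$ from their union. To the shrunken regions apply Theorem 2 with reach $1-\tau$ and $\rho=1$, for which $\kappa=\tau$. Together with (3), this gives

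$$H(D)\le2\sigma d\tau+4d\delta\,(9/\tau)^{(d-1)/2}=(18\sigma+4)\,d\,\delta^{2/(d+1)}.$$

The statement about greedy selection follows from (8).

For the converse, let $z$ be uniform on the ball of radius $1+\xi$ about the origin. Set $r=1$ on the open unit ball and $r=0$ on the remaining shell, with $w=1$ and $g_0=r$. For each unit vector $v$, consider the lesson recommending $1$ with center $(1/2+\xi)v$ and radius $1/2$. These balls lie in the support and cover the shell.

A point $x$ of such a ball with $|x|\ge1$ satisfies

$$\langle x,v\rangle>\frac{1+\xi+\xi^2}{1+2\xi}\ge1-\xi.$$

So the exceptions lie in a cap whose height is $t=4\xi$ times the radius. Let $\beta_d$ be the volume of the unit ball. An inscribed double cone shows that $\beta_{d-1}/\beta_d\le d/2$. Enclosing the cap in a cylinder, its share of the ball is at most

$$\frac d2\,t\,(2t)^{(d-1)/2}<(4t)^{(d+1)/2}=1-\alpha.$$

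Every such lesson therefore passes. Finitely many of them cover all but an arbitrarily small part of the shell, which has probability $1-(1+\xi)^{-d}$. ∎

**Proof of Corollary 2.** A compact subset of the open set $\{M_\rho f>t\}$ is covered by finitely many balls with $t\,\mu(\rho B)<\int_B|f|\,d\mu$. Summing these inequalities with the weights of Theorem 1(b), for $s=1$, bounds its measure by $2N\|f\|_{L^1(\mu)}/t$. Inner regularity gives $W_d(\rho)\le2N$.

For the lower bound, use the configuration (5) with $n=N$. Put unit masses at the points $x_i$ and a mass $\eta$ at the origin, and let $f=\mathbb I_{\{0\}}/\eta$. Then $\|f\|_{L^1(\mu)}=1$ and $M_\rho f(x_i)\ge1/(1+\eta)$ for every $i$. Letting $\eta\to0$ gives $W_d(\rho)\ge N$. The three regimes follow from the table, from (3), and from the fact that $N$ is nonincreasing in $\kappa$.

For $C_d(\alpha)$, let $\tau=9\delta^{2/(d+1)}$ and suppose first that $\tau\le1/2$. Take finitely many balls with $|B\setminus E|<\delta|B\cap E|$. Theorem 1(b) with $s=1-\tau$ and $\rho=1$ gives

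$$\Big|\bigcup(1-\tau)B\setminus E\Big|\le2\delta N_d(1-\tau,1)\,|E|.$$

By (3), by (11) with $\Omega=\mathbb R^d$, and by inner regularity,

$$C_d(\alpha)\le(1-\tau)^{-d}\big(1+4d\,\delta^{2/(d+1)}\big).$$

If $\tau>1/2$, we use Vitali's bound $C_d(\alpha)\le3^d/\alpha$ instead. In both cases $\log C_d(\alpha)=O(d\tau)$, and $\delta\le2(1-\alpha)$. Finally, the construction in Proposition 1, with $E$ the unit ball, gives $C_d(\alpha)\ge(1+\xi)^d$. This is the matching lower bound. ∎
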